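# When does a random network of Poisson neurons have finite-dimensional population dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesoscopic models describe the fluctuating activity of $N$ neurons with a few variables. For quenched random connectivity, such models usually rely on an annealed approximation, which discards temporal correlations of the recurrent input. We ask when finitely many variables can be asymptotically exact, meaning that on a fixed time interval the population spike trains of model and network are close in total variation. We consider Poisson neurons with a smooth sigmoidal hazard function, fixed in-degree $C=pN$, synaptic efficacy $J$ and disorder strength $g^2=J^2C(1-p)$. For each $k$ we construct a model whose number of equations depends only on $k$. It is exact whenever $\sqrt N g^{2k}\to0$, uniformly in the stimulus, the delay and the mean coupling. For fixed total coupling, diverging $C$, $p$ bounded away from one and a nondegenerate stimulus, annealing is exact if and only if $C\gg N^{1/4}$. We then prove a converse for inhibitory networks without delay that have an analytic hazard function, bounded $g$ and polynomially small $J$. Unless $g$ is also polynomially small, no model of fixed dimension with polynomially bounded state and sensitivity is exact for all stimuli. This includes densely connected balanced networks.

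## I. Introduction

A reduced description of a large interacting system is useful when a few collective variables predict what the system does next. In neuroscience this is the role of population models, which range from phenomenological rate equations [1] to reductions derived from spiking neurons [2,3]. A mesoscopic model must also reproduce the fluctuations caused by the finite number $N$ of neurons. Its systematic errors therefore have to stay below the noise level $N^{-1/2}$.

For Poisson neurons with uniform all-to-all coupling, the mean-field limit and its fluctuations are known rigorously [4,5]. With weights of order $1/N$, such results extend to dense Erdős–Rényi graphs [6]. For diffusions, the fluctuations on sufficiently dense graphs agree with those on the complete graph [7]. With stronger weights the disorder survives in the limit, and one obtains self-consistent equations for two-time correlation functions [8–10]. These have been justified for randomly coupled diffusions [11,12], and self-consistent colored noise can be approximated by Markovian embedding [13]. None of these results decides whether a fixed number of variables can be accurate at the level of the fluctuations.

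Greven, Ranft and Schwalger [14] derived a low-dimensional stochastic model for finite random networks of Poisson neurons. They used annealing [15,16], in which the connections are redrawn at every spike. Their model follows simulations of the annealed network closely but deviates from the quenched one. They left open how to build a finite-size population model that treats the temporal correlations self-consistently.

In this paper we construct such models and identify where finitely many variables stop being enough. All results concern fixed in-degree $C$, a smooth sigmoidal hazard function and a fixed time interval. The control parameter is the disorder strength $g$.

- For each $k$, a finite system of equations reproduces the population spike train in total variation if $\sqrt N g^{2k}\to0$ (Theorem 1). No stability assumption is needed.
- For weak disorder, under a lower bound on the mean coupling and a nondegeneracy condition, annealing is exact if and only if $\sqrt Ng^4\to0$ (Theorem 2).
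- Consider inhibitory networks without delay, with an analytic hazard function, bounded $g$ and polynomially small synapses. Among models with polynomially bounded state and sensitivity, an exact one of fixed dimension exists if and only if $g$ decays at least like a power of $N$ (Theorem 3 and its corollary).

In the last setting, let $C$ grow like a power of $N$, with $C/N$ bounded away from one. Synapses of size $C^{-\alpha}$ then admit a finite-dimensional description for every $\alpha>1/2$. They do not at the balanced scaling $\alpha=1/2$ [17,18].

Section II defines the networks and the error of a model. Section III derives the hierarchy of mesoscopic models. Section IV analyzes the annealed approximation and the breakdown at strong disorder, and Sec. V discusses the results. Longer proofs are given in the appendices.

## II. Microscopic models

### A. Quenched network

We use the network of Ref. [14] and measure time in units of the membrane time constant. Neuron $i$ has spike count $Z_i(t)$ and conditional intensity $\phi(h_i(t^-))$, where

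$$\dot h_i=-h_i+\mu(t)+J\sum_{j=1}^Na_{ij}\dot Z_j(t-d),\qquad h_i(0)=h_0. \tag{1}$$

There are no spikes before time zero. The stimulus $\mu$ is deterministic and integrable, $d\ge0$ is a delay, and $J\neq0$. The rows $a_i$ are independent and uniform among the vectors in $\{0,1\}^N$ with $C$ ones, where $1\le C\le N-1$.

Throughout, $0<\phi\le r_{\rm m}$, $\phi'>0$, and $\phi$ has bounded derivatives of every order. The error function used in Ref. [14] is an example. We set

$$p=C/N,\qquad w=CJ,\qquad g^2=J^2Np(1-p)=w^2(1-p)/C.$$

In the notation of Ref. [14], $g^2=\sigma_w^2/N$. Note that $J^2\le2g^2$.

Let $K(t)=e^{-(t-d)}\mathbf 1_{t>d}$ and $y_j(t)=\int K(t-s)\,dZ_j(s)$, and let $Z=\sum_jZ_j$ be the population spike count. Then $h_i(t^-)=u(t)+x^{a_i}(t)$, where

$$u(t)=h_0e^{-t}+\int_0^te^{s-t}\mu(s)\,ds+\frac wN\int K(t-s)\,dZ(s), \tag{2}$$

$$x^a(t)=J\sum_j(a_j-p)\,y_j(t). \tag{3}$$

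The coherent input $u$ depends on the spikes only through $Z$. The incoherent input $x^a$ is defined for every possible row $a$. We write $\lambda^a=\phi(u+x^a)$, so the population rate is $r=N^{-1}\sum_i\lambda^{a_i}$.

### B. Mean-connectivity and annealed networks

The mean-connectivity network replaces $a_{ij}$ by $p$, so that $x^a=0$.

In the annealed network, every spike reaches every neuron independently with probability $p$. We keep the same notation by letting a "row" be an infinite sequence of independent Bernoulli variables. Equation (3) is then replaced by $x^a(t)=J\sum_l(a_l-p)K(t-s_l)$, where $s_l$ is the $l$th spike time in the network.

### C. Mesoscopic models and their error

Fix $T<\infty$. Let $P_{\mathbf a}$ be the law of $Z$ on $[0,T]$ given all rows, and let $Q$ be the law of the spike count generated by a model. The *error* of the model is

$$\mathcal E=\mathbb E\,d_{\rm TV}(P_{\mathbf a},Q)\in[0,1].$$

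If $\mathcal E\to0$, no test applied to the population activity can distinguish the model from a typical realization of the network. We call a sequence of models *exact* if $\mathcal E\to0$ uniformly over stimuli with $|\mu|\le N$.

For the converse result we need a definition of dimension. Let $d=0$ and consider stimuli with $|\mu|\le N$. An *$(n,L)$-model* has a random state $X(t)\in\mathbb R^n$ with two properties.

1. Given $X(t)=x$, the increments of $Z$ after time $t$ have a law $Q_t(x)$ that depends only on $x$ and on the stimulus after $t$.
2. There are sets $B_t\subset\{|x|\le N^L\}$, independent of the stimulus, such that $\mathbb P(X(t)\notin B_t)\to0$ uniformly in $t$ and $\mu$. For $x,x'\in B_t$,
$$d_{\rm TV}\big(Q_t(x),Q_t(x')\big)\le N^L|x-x'|.$$

The model may be nonlinear, may contain hidden noise, and may depend arbitrarily on time and on the network parameters. A condition like the second is needed because a single real number of unlimited precision can store an entire history.

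Positive constants $c,c'$ may change from line to line. They depend on $\phi$, $T$ and the quantities declared fixed in each statement, but not on $N$, $C$, $J$, $d$ or $\mu$. The norm $\|\cdot\|$ is the $L^2$ norm over rows and spikes.

## III. Derivation of the mesoscopic models

### A. Replacing the population by a test neuron

Let $\langle\cdot\rangle$ denote the average over a fresh row $a$, with all spike trains held fixed. It describes a test neuron that receives input from the network and sends none back.

The actual rows are correlated with the spike trains. Nevertheless, population averages are close to test-neuron averages, whatever the coupling strength.

**Lemma 1.** *The following holds in both the quenched and the annealed network.*

*(a) Let $f(a)$ depend measurably on $a$ and on all spike trains in $[0,T]$, and suppose that always $\langle f^2\rangle\le B$. Then*

$$\Big\|\frac1N\sum_if(a_i)-\langle f\rangle\Big\|^2\le\frac{2Be^{r_{\rm m}T}}N .$$

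*(b) Define $\Lambda(t_1,\dots,t_m)=\langle\prod_j\lambda^a(t_j)\rangle$ and $Y(t_1,\dots,t_m)=N^{-1}\sum_i\prod_jy_i(t_j)$. For fixed $m$ and all times in $[0,T]$, we have $\|Y-\mathcal Y[\Lambda]\|\le cN^{-1/2}$, where*

$$\mathcal Y[\Lambda](t_1,\dots,t_m)=\sum_{\mathcal P}\int\Lambda\big((s_b)_{b\in\mathcal P}\big)\prod_{b\in\mathcal P}\Big[\prod_{j\in b}K(t_j-s_b)\Big]ds_b \tag{4}$$

*and $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$.*

The proof is in Appendix A. It starts from the factorization of the likelihood over rows, as does the large-deviation approach of Ref. [11]. The additional observation is that the posterior densities of different rows are exactly uncorrelated.

### B. Moments of the incoherent input

The next two lemmas are proved in Appendix B. The first expresses the input of the test neuron through the output of the population.

**Lemma 2.** *We have $\langle x^a(t)\rangle=0$. For fixed $m\geq2$,*

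$$\Big\langle\prod_{j=1}^mx^a(t_j)\Big\rangle=\sum_{\mathcal P}\alpha_{\mathcal P}\prod_{b\in\mathcal P}S_b,\qquad|\alpha_{\mathcal P}|\le c\,g^{2|\mathcal P|}|J|^{m-2|\mathcal P|}\le c'g^m. \tag{5}$$

*The sum is over partitions without singletons, and the $\alpha_{\mathcal P}$ are deterministic. In the quenched network, with $\bar y=N^{-1}\sum_iy_i$,*

$$S_b=\frac1N\sum_i\prod_{j\in b}\big[y_i(t_j)-\bar y(t_j)\big].$$

*In the annealed network, $S_b=N^{-1}\int\prod_{j\in b}K(t_j-s)\,dZ(s)$.*

In the quenched network, Eq. (5) is thus a polynomial in the empirical moments $Y$. The second lemma turns approximate moments into a model.

**Lemma 3.** *Consider either network. Fix $k\geq1$, let $M=8k-1$, and assume $g\le N^{-1/(4k)}$. Let $R,m_2,\dots,m_M$ be predictable functionals of $Z$ such that $|m_j|\le cg^2$ and*

$$\Big|R-\phi(u)-\sum_{j=2}^M\frac{\phi^{(j)}(u)}{j!}m_j\Big|\le cN^{-2},\qquad\big\|\langle x^a(t)^j\rangle-m_j(t)\big\|\le\varepsilon$$

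*for all $t$ and $j$. Then the model in which $Z$ has intensity $N[R]_+$ satisfies $\mathcal E\le c'(g+\sqrt N\varepsilon+N^{-1/2})$.*

The proof compares the two intensities along the same spike history. For this reason the feedback through $u$, however strong or unstable, does not enter the bound.

### C. A hierarchy of finite systems

Consider equations of the form

$$\dot X_l=-\nu_lX_l+\phi^{(j_l)}\big(u(t-d_l)\big)X_{l'},\qquad R=\phi(u)+\sum_{l=1}^{n}A_l\,\phi^{(i_l)}(u)X_l. \tag{6}$$

Here $X_0\equiv1$. For $l\geq1$ we have $X_l(0)=0$, the index $l'$ is smaller than $l$, $\nu_l$ is a positive integer, and $d_l$ is a multiple of $d$. A factor $\phi^{(j)}(u(t))$ is read as zero when $t<0$. The model is closed by Eq. (2) and by giving $Z$ the intensity $N[R]_+$.

**Theorem 1.** *For every $k\ge1$ there is a system (6), in which only the coefficients $A_l$ depend on $N$, $C$ and $J$, whose error for the quenched network satisfies*

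$$\mathcal E\le c\,\big(g+\sqrt N\,g^{2k}+N^{-1/2}\big).$$

*The number $n=n_k$ of equations depends only on $k$, and $c$ depends only on $k$, $T$ and $\phi$. For $d=0$, $g\le1$, fixed $h_0$ and large $N$, this is an $(n_k+1,3)$-model.*

*Proof.* The error bound is trivial unless $g\le N^{-1/(4k)}$, so we assume this when estimating errors.

*Construction.* Let $M=8k-1$. We define approximations $m^{(l)}$ of the moments (5) and $\Lambda^{(l)}$ of $\Lambda$, each with at most $M$ time arguments. Start with $m^{(0)}=0$ and repeat two steps.

1. Expand $\prod_j\phi(u(t_j)+x_j)$ in the $x_j$ to total degree $M$. Replace the linear monomials by zero and the higher monomials by $m^{(l-1)}$. The result is $\Lambda^{(l)}$.
2. Replace $Y$ by $\mathcal Y[\Lambda^{(l)}]$ in the polynomial (5). The result is $m^{(l)}$.

These are bounded functionals of the past of $u$, and $|m^{(l)}|\le cg^2$. We set $R(t)=\Lambda^{(k)}(t)$.

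*Error.* Let $e_l$ and $\varepsilon_l$ be the $L^2$ errors of $\Lambda^{(l)}$ and $m^{(l)}$, maximized over their arguments. Taylor's formula and Lemma 2 give $\varepsilon_0\le cg^2$ and $e_l\le c(\varepsilon_{l-1}+g^{8k})$. Lemma 1(b), Lemma 2 and the truncation estimate (B1) give $\varepsilon_l\le cg^2(e_l+N^{-1/2})$. Hence

$$\varepsilon_{k-1}\le c\,(g^{2k}+g^2N^{-1/2}),$$

and Lemma 3 yields the bound on $\mathcal E$.

*Realization.* In each use of Eq. (4), shift the integration times by $d$. By induction, $R(t)-\phi(u(t))$ is then a linear combination of integrals indexed by a finite list of directed graphs. The list depends only on $k$.

In each graph, a vertex carries a time $s$ and one factor $\phi^{(j)}(u(s-ld))$. The root has time $t$ and $l=0$, and the other times are integrated over. An edge from $s$ to $s'$ carries the factor $e^{s'-s}\mathbf 1_{s'<s}$. Every vertex can be reached from the root.

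Split each integral according to the order of its times. Apart from the root factor, every nonzero piece has the form

$$\int_{s_q<\dots<s_1<t}e^{-\nu_1(t-s_1)}f_1(s_1)\,e^{-\nu_2(s_1-s_2)}f_2(s_2)\cdots f_q(s_q)\,ds.$$

Here $f_i$ is a vertex factor and $\nu_i\ge1$ counts the edges that span the $i$th gap. This integral is the output of a chain of $q$ equations of type (6), as in the realization of finite Volterra series [19].

*Regularity.* For $d=0$, take $(u(t^+),X_1,\dots,X_n)$ as the state. The $X_l$ are bounded, and $|u|\le N^2$ with probability tending to one. Couple two copies started at such states $x$ and $x'$. Until their spikes first differ, their intensities differ by at most $cN|x-x'|$. Their distance in total variation is therefore at most $cNT|x-x'|$. ∎

## IV. Analysis of the mesoscopic description

### A. Range of validity of the annealed approximation

The model with $k=1$ is the mean-connectivity network. The next two orders can be written compactly. Let $F(u,D)=\mathbb E\,\phi(u+\sqrt D\,\zeta)$ with $\zeta$ standard normal. For $\iota\in\{0,1\}$, consider

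$$\begin{aligned}
\tfrac{d}{dt}\sigma^2&=-2\sigma^2+g^2\big[F(u,\sigma^2)+2\iota\,\phi'(u)\chi\big](t-d),\\
\dot\chi&=-2\chi+\phi'(u)\,\sigma^2,\\
\dot\kappa&=-3\kappa+g^2J(1-2p)\,\phi(u(t-d)),\\
R^\iota&=F(u,\sigma^2)+\tfrac16\phi'''(u)\,\kappa .
\end{aligned} \tag{7}$$

All three variables start at zero, and the delayed terms vanish for $t<d$. The variable $\kappa$ is the third cumulant of the input. The variable $\chi$ carries the leading effect of quenching.

Setting $\iota=0$ and omitting $\kappa$ gives the second-order model of Ref. [14], with Poisson spiking noise in place of its diffusion approximation and without its auxiliary colored noise. We call this version MF2.

We call a sequence of stimuli *nondegenerate* if $T>2d$ and, in the quenched network, both $\sup_t|u(t)|$ and $1/\int_{2d}^T\phi''(u)^2dt$ are bounded in probability.

**Theorem 2.** *Assume that $g\to0$ and that $|w|(1-p)$ is bounded away from zero.*

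*(a) The model (7) has error at most $c(g+\sqrt Ng^6+N^{-1/2})$. This holds for the quenched network if $\iota=1$, and for the annealed network if $\iota=0$. MF2 has error at most $c(g+\sqrt Ng^4+N^{-1/2})$ for both networks.*

*(b) Let $d$ be fixed and the stimuli nondegenerate. Regard the annealed network as a model of the quenched one. Then $\mathcal E\to0$ if and only if $\sqrt Ng^4\to0$, and $\mathcal E\to1$ if $\sqrt Ng^4\to\infty$. The same holds for the mean-connectivity network with $g^2$ in place of $g^4$.*

The proof is in Appendix C.

Suppose now that $w\ne0$, $d<T/2$, $h_0$ and $\mu$ are fixed, that $C\to\infty$, and that $p$ stays away from one. Then $g^2$ is of order $1/C$, and $u$ converges to the solution of the deterministic rate equation. The stimulus is nondegenerate unless $\phi''$ vanishes along that solution throughout $[2d,T]$. In the nondegenerate case we obtain:

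| Description | Condition for $\mathcal E\to0$ | Status |
|---|---|---|
| Mean connectivity | $C\gg N^{1/2}$ | necessary and sufficient |
| Annealed network | $C\gg N^{1/4}$ | necessary and sufficient |
| Eq. (7) with $\iota=1$ | $C\gg N^{1/6}$ | sufficient |
| Theorem 1, order $k$ | $C\gg N^{1/(2k)}$ | sufficient |

### B. Breakdown at strong disorder

The order required by Theorem 1 diverges as the decay of $g$ slows down. The next result shows that a different choice of variables cannot avoid this.

**Theorem 3.** *Let $d=0$ and let $\phi$ be real analytic. Fix $h_0$, $\delta>0$, $g_*<\infty$, $n$ and $L$. There is $\gamma>0$ with the following property. Consider any sequence of quenched networks with $N\to\infty$ and*

$$-N^{-\delta}\le J<0,\qquad N^{-\gamma}\le g\le g_*,$$

*and any sequence of $(n,L)$-models. Then there are deterministic stimuli with $|\mu|\le N$ for which $\mathcal E\to1$.*

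*The stimuli are piecewise constant, with a bounded number of pieces. Their relative variation can be made smaller than any prescribed positive number.*

**Corollary.** *Let $d=0$, let $\phi$ be analytic, and fix $h_0$. Assume that $g$ is bounded and that $-N^{-\delta}\le J<0$ for some $\delta>0$. An exact sequence of $(n,L)$-models exists for some fixed $n$ and $L$ if and only if $g\le N^{-\gamma}$ for some $\gamma>0$ and all large $N$.*

*Proof.* If $g\le N^{-\gamma}$, apply Theorem 1 with $k>1/(4\gamma)$. Otherwise, for every $n$ and $L$, Theorem 3 applies along a subsequence. ∎

The mechanism behind Theorem 3 is specific to quenching. A neuron keeps its targets, so the growth of the input variance depends on the covariance between the neuron's present rate and its recent output. If the coherent input is moved to a level $b$, this covariance takes a value $G(b)$.

The whole function $G$ is part of the state of the population. Past stimuli can vary it in arbitrarily many independent directions, and later stimuli can read it out from the population activity. An $(n,L)$-model retains only $O(\log N)$ bits about its past, with a fixed prefactor, and this is too little. The counting step follows the idea that finitely many parameters carry logarithmic predictive information [20]. Appendices D and E give the proof.

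## V. Conclusions

For Poisson neurons with fixed in-degree, temporal correlations can be included self-consistently in a finite stochastic population model whenever the disorder strength is polynomially small. The Poisson noise of the population spike train is then the only noise required. Annealing gives the second order of this hierarchy, and the first correction due to quenching costs one more variable. Under the assumptions of the corollary, polynomially small disorder is also necessary for a finite-dimensional description.

These are asymptotic statements on a fixed time interval. The constants grow with $T$ and with the steepness of $\phi$. They therefore do not control stationary spectra, and they do not certify a model at the particular parameters simulated in Ref. [14].

Theorem 3 leaves room for models that approximate the rate to a fixed tolerance, or that are tailored to one stimulus. It does not cover synapses of order one. The optimal growth of $n_k$ and the extension to neurons with reset remain open.

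## Appendix A: Proof of Lemma 1

Let $\mathbb E_0$ refer to $N$ independent Poisson processes of rate $r_{\rm m}$. For a bounded predictable process $\eta$, possibly complex, put

$$\mathcal L_i(\eta)=e^{\int_0^T(r_{\rm m}-\eta)\,dt}\prod_{s\in Z_i}\frac{\eta(s)}{r_{\rm m}},$$

where the product is over the spikes of neuron $i$ in $[0,T]$. For any such processes $\eta_1,\dots,\eta_N$,

$$\mathbb E_0\prod_i\mathcal L_i(\eta_i)=1. \tag{A1}$$

Indeed, the product is the stochastic exponential of $\sum_i\int(\eta_i/r_{\rm m}-1)(dZ_i-r_{\rm m}dt)$, and it is dominated by $c^{1+Z(T)}$.

Given the rows, the spike trains have density $\prod_i\mathcal L_i(\lambda^{a_i})$ [21]. Their marginal density is therefore $\prod_i\bar{\mathcal L}_i$, with $\bar{\mathcal L}_i=\langle\mathcal L_i(\lambda^a)\rangle$. Given the spike trains, the rows are independent, and row $i$ has density $L_i(a)=\mathcal L_i(\lambda^a)/\bar{\mathcal L}_i$ with respect to its prior law.

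For a deterministic complex function $v$ with $|v|\le1$, define

$$D_i(a)=\mathcal L_i\big((1+v)\lambda^a\big)/\bar{\mathcal L}_i .$$

Averaging (A1) over the remaining rows gives $\mathbb ED_i(a)=1$ and $\mathbb E\big[D_i(a)\overline{D_j(a)}\big]=1$ for $i\ne j$. Thus the variables $D_i(a)-1$ are orthogonal.

Since $\mathcal L_i(\lambda^a)\le e^{r_{\rm m}T}$, we have $\langle L_i^2\rangle\le e^{r_{\rm m}T}/\bar{\mathcal L}_i$. Also $|D_i|\le2^{Z_i(T)}e^{r_{\rm m}T}L_i$. Equation (A1) with $\eta_i=r_{\rm m}$ and with $\eta_i=4r_{\rm m}$ gives

$$\mathbb E\big[1/\bar{\mathcal L}_i\big]=1,\qquad\mathbb E\big[4^{Z_i(T)}/\bar{\mathcal L}_i\big]=e^{3r_{\rm m}T}.$$

Consequently,

$$\mathbb E\Big\langle\Big|\frac1N\sum_iL_i-1\Big|^2\Big\rangle\le\frac{e^{r_{\rm m}T}}N,\qquad\mathbb E\Big\langle\Big|\frac1N\sum_iD_i-1\Big|^2\Big\rangle\le\frac{e^{6r_{\rm m}T}}N. \tag{A2}$$

*Part (a).* Given the spike trains, the error has mean $\langle f\,(N^{-1}\sum_iL_i-1)\rangle$. By Cauchy–Schwarz and (A2), the expected square of this mean is at most $Be^{r_{\rm m}T}/N$. The conditional variance is at most

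$$N^{-2}\sum_i\langle f^2L_i\rangle\le N^{-2}Be^{r_{\rm m}T}\sum_i1/\bar{\mathcal L}_i,$$

whose expectation is $Be^{r_{\rm m}T}/N$. Adding the two bounds proves (a).

*Part (b).* By the definition of $D_i$,

$$\frac1N\sum_i\prod_{s\in Z_i}(1+v(s))-\big\langle e^{\int v\lambda^a}\big\rangle=\Big\langle e^{\int v\lambda^a}\Big(\frac1N\sum_iD_i-1\Big)\Big\rangle .$$

By (A2), the right side has norm at most $cN^{-1/2}$. Take $1+v(s)=\exp\sum_jz_jK(t_j-s)$ with $|z_j|=1/(2m)$, so that $|v|\le1$. The coefficient of $z_1\cdots z_m$ on the left is $Y-\mathcal Y[\Lambda]$. Cauchy's integral formula proves (b). ∎

## Appendix B: Proofs of Lemmas 2 and 3

### 1. Truncation

Let $\Xi=N^{-1}\sum_i(1+Z_i(T))^{M'}$, where the fixed integer $M'$ exceeds all moment orders in use. The $Z_i(T)$ are dominated by independent Poisson variables of mean $r_{\rm m}T$. Hence $\Xi$ has bounded moments of every order. For a suitable constant, the event $\mathcal G=\{\Xi\le c\}$ satisfies $\mathbb P(\mathcal G^c)\le c'N^{-8}$.

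All empirical moments $Y$ and $S_b$ are bounded by $c\,\Xi$. Let $\Pi$ be a polynomial with bounded degree and coefficients, $Y$ a vector of empirical moments, and $Y'$ a bounded random vector. Splitting over $\mathcal G$ and its complement gives

$$\|\Pi(Y)-\Pi(Y')\|\le c\|Y-Y'\|+cN^{-2}. \tag{B1}$$

### 2. Moments

Consider the quenched network. Replacing $(a,J,p)$ by $(1-a,-J,1-p)$ leaves $x^a$, $g$ and $J(1-2p)$ unchanged, so we may assume $p\le1/2$.

We have $x^a=J\sum_ia_i(y_i-\bar y)$. A product of entries of $a$ with $l$ distinct indices has mean

$$p_l=\frac{C(C-1)\cdots(C-l+1)}{N(N-1)\cdots(N-l+1)}\le p^l,$$

which is read as zero for $l>C$.

Define numbers $c_{\mathcal P}$ by requiring that $p_{|\mathcal Q|}$ be the sum of $c_{\mathcal P}$ over all partitions $\mathcal P$ that refine $\mathcal Q$. Expanding the product in Eq. (5) gives that formula with $\alpha_{\mathcal P}=J^mN^{|\mathcal P|}c_{\mathcal P}$. Partitions with a singleton drop out because of the centering.

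By Möbius inversion, $c_{\mathcal P}$ is a fixed integer combination of the $p_l$ with $l\ge|\mathcal P|$. Thus $|c_{\mathcal P}|\le cp^{|\mathcal P|}$, which proves the bound in Eq. (5).

We will need three coefficients. For one block of size two, one block of size three, and two blocks of size two, $c_{\mathcal P}$ equals $p_1-p_2$, $p_1-3p_2+2p_3$ and $p_2-2p_3+p_4$, respectively. Since $p_l=p^l+O(p/N)$,

$$\alpha_2=g^2+O(g^2/N),\quad\alpha_3=g^2J(1-2p)+O(g^2|J|/N),\quad\alpha_{2,2}=g^4+O(g^2J^2). \tag{B2}$$

In the annealed network, Eq. (5) is the moment–cumulant formula. A block of size $j$ contributes $NJ^j$ times the $j$th Bernoulli cumulant, which is $O(p(1-p))$. Equation (B2) then holds without error terms. ∎

### 3. Total variation

We may assume that $N$ is large. We first bound the derivatives of $\phi$ where $\phi$ is small.

Because $\phi$ is positive and increasing, the Taylor polynomial of degree $l-1$ of $z\mapsto\phi(h-\epsilon z)$ is bounded on $[0,1]$ by $\phi(h)+c\epsilon^l$. Its coefficients obey the same bound up to a constant. Taking $\epsilon=\phi(h)^{1/l}$ and $l=8kM$ gives the Landau–Kolmogorov estimate

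$$|\phi^{(j)}(h)|\le c\,\phi(h)^{1-1/(8k)}\le c'\sqrt{\phi(h)},\qquad1\le j\le M. \tag{B3}$$

Put $\tilde\phi=\phi(u)+N^{-2}$ and $R'=[R]_++N^{-2}$. Replacing $[R]_+$ by $R'$ changes the law of the model by at most $T/N$ in total variation.

If $\phi(u)\ge N^{-2}$, then (B3) and $g^2\le N^{-1/(2k)}$ give

$$|R-\phi(u)|\le cN^{-1/(4k)}\phi(u)+cN^{-2}.$$

Since also $R'\ge N^{-2}$, it follows that $R'\ge c\tilde\phi$ in all cases.

By Taylor's formula, (B3) and Lemma 2, the function $f=\mathbf 1_{\mathcal G}(\lambda^a(t)-\phi(u(t)))/\tilde\phi^{1/2}$ satisfies

$$\langle f^2\rangle\le c(g^2+N^2g^{16k})\le c'g^2 .$$

Lemma 1(a) gives the first estimate below. Taylor's formula, (B3) and $g^{8k}\le N^{-2}$ give the second:

$$\mathbb E\frac{(r(t)-\Lambda(t))^2}{\tilde\phi}\le c\Big(\frac{g^2}N+N^{-6}\Big),\qquad\mathbb E\frac{(\Lambda(t)-R(t))^2}{\tilde\phi}\le c\,(\varepsilon^2+N^{-2}).$$

Now fix the rows and compare the network with one in which neuron $i$ has intensity $\lambda^{a_i}R'/r$. In the latter, $Z$ has intensity $NR'$, so it has the law $Q'$ of the modified model.

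The relative entropy between point processes with intensities $\lambda_i$ and $\lambda_i'$ is $\mathbb E\int\sum_i[\lambda_i\log(\lambda_i/\lambda_i')-\lambda_i+\lambda_i']\,dt$. Each summand is at most $(\lambda_i-\lambda_i')^2/\lambda_i'$. Relative entropy cannot increase when we pass from the individual spike trains to $Z$. Using $(r-R')^2\le2(r-R)^2+2N^{-4}$, we obtain

$$\mathbb E\,{\rm KL}(P_{\mathbf a}\,|\,Q')\le N\int_0^T\mathbb E\frac{(r-R')^2}{R'}\,dt\le c\,(g^2+N\varepsilon^2+N^{-1}).$$

Pinsker's and Jensen's inequalities complete the proof. ∎

## Appendix C: Proof of Theorem 2

### 1. Expansion of the rate

Since $g^2=|J||w|(1-p)$, the assumption gives $|J|\le cg^2$. Let $\iota=1$ for the quenched network and $\iota=0$ for the annealed one. Write $A\approx B$ if $\|A-B\|\le c(g^6+g^2N^{-1/2})$ uniformly in time. In this subsection, error terms are measured in $L^2$.

Let $V(t,s)=\langle x^a(t)x^a(s)\rangle$ and $V(t)=V(t,t)$. By Lemma 2 and (B2), third moments of $x^a$ are $O(g^4)$, moments of order five or more are $O(g^6)$, and $\langle(x^a)^4\rangle\approx3V^2$. Taylor expansion gives

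$$\Lambda(t)\approx F(u,V)+\tfrac16\phi'''(u)\langle(x^a)^3\rangle, \tag{C1}$$

$$\Lambda(t,s)-\Lambda(t)\Lambda(s)=\phi'(u(t))\,\phi'(u(s))\,V(t,s)+O(g^4). \tag{C2}$$

Lemma 1(b), (B1) and (B2) give

$$\begin{aligned}V(t,s)\approx{}&g^2\int K(t-t')K(s-t')\Lambda(t')\,dt'\\&+\iota g^2\iint K(t-t')K(s-s')\big[\Lambda(t',s')-\Lambda(t')\Lambda(s')\big]\,dt'ds'.\end{aligned} \tag{C3}$$

For the annealed network we use here that the proof of Lemma 1(b) applies to any deterministic kernel bounded by one.

The second line of (C3) is $O(g^4)$, so

$$V(t,s)=e^{-|t-s|}V(t\wedge s)+O(g^4+g^2N^{-1/2}).$$

Inserting this, (C1) and (C2) into (C3) gives

$$V(t)\approx g^2\int K(t-s)^2\Big[F(u(s),V(s))+2\iota\,\phi'(u(s))\int_0^se^{2(s'-s)}\phi'(u(s'))V(s')\,ds'\Big]ds.$$

This is the integral form of the first two equations in (7). Its right side is Lipschitz in $V$, so Gronwall's inequality yields $V\approx\sigma^2$.

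Next, $\Lambda(t_1,\dots,t_m)=\prod_j\phi(u(t_j))+O(g^2)$. By Lemma 1(b), the equal-time $S_b$ with $|b|=3$ is therefore, in both networks,

$$\int K(t-s)^3\phi(u(s))\,ds+O(g^2+N^{-1/2}).$$

The integral is the third central moment of Poisson shot noise. Hence $\langle(x^a)^3\rangle\approx\kappa$.

Apply Lemma 3 with $k=3$, with $m_3=\kappa$, and with the other $m_j$ equal to the moments of a centered Gaussian of variance $\sigma^2$. This proves the bound for Eq. (7). For MF2, take $k=2$ and $m_3=0$, and note that the solutions $\sigma^2$ for $\iota=0$ and $\iota=1$ differ by $O(g^4)$. When $g$ violates the hypothesis of Lemma 3, the claimed bounds are trivial. This proves (a).

### 2. A test that detects quenching

Lemma 1(a), applied to $\mathbf 1_{\mathcal G}(\lambda^a-\phi(u))$, and (C1) show that in each network

$$\|r-R^\iota\|\le c\,(g^6+gN^{-1/2}+N^{-2}). \tag{C4}$$

Define the bounded predictable processes

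$$V_0(t)=\int K(t-s)^2\phi(u(s))\,ds,\qquad\chi_0(t)=\int_0^te^{2(s-t)}\phi'(u(s))V_0(s)\,ds,$$

$$\psi(t)=\phi''(u(t))\int K(t-s)^2\phi'(u(s))\chi_0(s)\,ds .$$

Along every path $u$, Eq. (7) gives $R^1-R^0=g^4\psi+O(g^6)$.

If $u$ is bounded, then $|\psi(t)|\ge c|\phi''(u(t))|\,(t-2d)_+^3$. Nondegeneracy therefore implies that $\int\psi^2dt$ is bounded away from zero in probability in the quenched network.

Consider the statistic

$$\mathcal S=\sqrt N\int_0^T\psi\,\big(dZ/N-R^0dt\big),$$

which depends only on $Z$. By (C4), in the annealed network $\mathcal S$ is a centered martingale term of bounded variance, plus a remainder of norm $O(\sqrt Ng^6)+o(1)$. In the quenched network there is the additional term $\sqrt Ng^4\int\psi^2dt$.

There are three cases.

- If $\sqrt Ng^4\to\infty$, then $\mathcal S/(\sqrt Ng^4)$ tends to zero in the annealed network and stays away from zero in the quenched one. Hence $\mathcal E\to1$.
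- If $\sqrt Ng^4$ has a finite positive limit along a subsequence, then $\mathcal S$ is bounded in $L^2$ under both laws and its two means stay apart. Hence $\mathcal E\not\to0$.
- If $\sqrt Ng^4\to0$, both networks approach MF2 by (a). Hence $\mathcal E\to0$.

For the mean-connectivity network, sufficiency is Theorem 1 with $k=1$. The other claims follow from the same test with $(R^0,\psi,g^4)$ replaced by $(\phi(u),\phi''(u)V_0/2,g^2)$, and with remainder $O(\sqrt Ng^4)+o(1)$. ∎

Finally, (C4) and Doob's inequality show that $Z(t)/N-\int_0^t\phi(u)\,ds\to0$ uniformly in probability. For fixed $w$, Eq. (2) and Gronwall's inequality then give the convergence of $u$ used in Sec. IV A.

## Appendix D: Two-time dynamics at strong disorder

We now work under the assumptions of Theorem 3. We may take $\delta\le1/2$ and $\gamma\le\delta/4$. Then

$$|w|=\frac{g^2}{|J|(1-p)}\ge N^{\delta/2},\qquad\frac{|w|}N\le N^{-\delta}. \tag{D1}$$

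### 1. The covariance equation

Given a path $u$ and a covariance function $\Delta$, let $\zeta$ be a centered Gaussian process with covariance $\Delta$. Put

$$\Psi(t,s)={\rm Cov}\big[\phi(u(t)+\zeta(t)),\ \phi(u(s)+\zeta(s))\big].$$

The dynamical mean-field equation for this network is

$$\Delta(t,s)=g^2\int_0^{t\wedge s}e^{2t'-t-s}F\big(u(t'),\Delta(t',t')\big)\,dt'+g^2\int_0^t\!\!\int_0^se^{t'+s'-t-s}\Psi(t',s')\,ds'dt'. \tag{D2}$$

Along a segment of covariance matrices, Gaussian interpolation gives $d\,\mathbb Ef(\zeta)=\frac12\sum_{i,j}\mathbb E[\partial_i\partial_jf(\zeta)]\,d\Delta_{ij}$. Hence $F$ and $\Psi$ have bounded derivatives of every order in the means and covariances.

The right side of (D2) is again a covariance function. Picard iteration therefore gives a unique solution $\Delta^u$. It is Lipschitz in $(t,s)$ uniformly in $u$, and $|\Delta^u(t,s)|\le cg^2(t\vee s)$. Since $\phi$ is bounded, Gronwall's inequality gives

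$$\sup_{[0,t]^2}|\Delta^u-\Delta^{u'}|\le c\int_0^t\big(|u-u'|\wedge1\big)\,ds. \tag{D3}$$

**Lemma 4.** *With $u$ given by Eq. (2), we have $\|r(t)-F(u(t),\Delta^u(t,t))\|\le cN^{-\delta}$.*

*Proof.* We use an exchangeable pair [22]. Fix the spike trains and two times $t,s$. Put

$$v_j=J\big(y_j(t)-\bar y(t),\ y_j(s)-\bar y(s)\big),\qquad x=\sum_ja_jv_j,\qquad\Sigma=p(1-p)\sum_jv_j^{\otimes2}.$$

Exchanging a random one and a random zero preserves the law of $a$. Thus, for every function $\hat f$,

$$\Big\langle\frac1N\sum_{j,l}a_j(1-a_l)\big[\hat f(x+v_l-v_j)-\hat f(x)\big]\Big\rangle=0.$$

Expand this to second order. Since $\sum_jv_j=0$, the weighted sum of the increments is $-x$. The weighted sum of their tensor squares is

$$2\Sigma+(1-2p)\sum_j(a_j-p)v_j^{\otimes2}+2x^{\otimes2}/N .$$

The middle term has mean square at most $2p(1-p)\sum_j|v_j|^4\le cJ^2\Xi$. The weighted sum of the absolute cubes has mean at most $cp(1-p)\sum_j|v_j|^3\le c'|J|\Xi$. If $\hat f$ has bounded second and third derivatives, it follows that

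$$\big|\langle\Sigma:\nabla^2\hat f-x\cdot\nabla\hat f\rangle\big|\le c\,(|J|+N^{-1})\,\Xi .$$

Let $f$ have bounded derivatives up to order three, and let $\zeta$ be centered Gaussian with covariance $\Sigma$. Following Ref. [23], choose

$$\hat f(x)=-\int_0^\infty\Big[\mathbb Ef\big(e^{-z}x+\sqrt{1-e^{-2z}}\,\zeta\big)-\mathbb Ef(\zeta)\Big]dz .$$

This function solves $\Sigma:\nabla^2\hat f-x\cdot\nabla\hat f=f-\mathbb Ef(\zeta)$, and its derivatives are bounded by those of $f$. Therefore $|\langle f(x)\rangle-\mathbb Ef(\zeta)|\le cN^{-\delta}\Xi$.

Apply this to $\Lambda(t)$ and $\Lambda(t,s)$. Let $\Delta_N(t,s)$ be $g^2$ times the empirical covariance of $y_j(t)$ and $y_j(s)$. By Lemma 1(b) and (B1), $\Delta_N$ satisfies (D2) up to an error of norm $cN^{-\delta}$. Gronwall's inequality gives $\|\Delta_N(t,s)-\Delta^u(t,s)\|\le cN^{-\delta}$. Finally, $\|r(t)-\Lambda(t)\|\le cN^{-1/2}$ by Lemma 1(a). ∎

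### 2. Tracking a prescribed rate

Let $H(\rho,D)$ be the solution of $F(H,D)=\rho$. It is smooth for $\inf\phi<\rho<\sup\phi$ and $D\ge0$, and

$$\partial_DH=-\frac{\partial_u^2F}{2\,\partial_uF}.$$

Let $\rho(t)$ be piecewise constant, with a bounded number of pieces and with values in a fixed compact subset of $(\inf\phi,\sup\phi)$. Picard iteration also solves (D2) with $u$ replaced by

$$\bar u(t)=H\big(\rho(t),\Delta(t,t)\big).$$

The solution $(\bar u,\Delta)$ is deterministic, and $\Delta=\Delta^{\bar u}$. The path $\bar u$ is bounded and has bounded variation, uniformly in $N$.

**Lemma 5.** *For the stimulus $\mu=|w|\rho$, we have $\mathbb E\int_0^T(|u-\bar u|\wedge1)^2dt\le cN^{-\delta/2}$.*

*Proof.* Let $v=u-\bar u$, $\hat v=|v|\wedge1$ and $W(v)=\sqrt{1+v^2}$. Then $|W'(v)|\le\hat v$, $0<W''\le1$ and $vW'(v)\geq0$.

The process $u$ has drift $-u+|w|\rho$ and jumps by $-|w|/N$ at rate $Nr$. We compute $\mathbb EW(v(t))$, use $W\geq0$, and divide by $|w|$. With (D1), this gives

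$$\mathbb E\int_0^tW'(v)(r-\rho)\,ds\le c\Big(\frac1{|w|}+\frac{|w|}N\Big)\le c'N^{-\delta/2}.$$

By Lemma 4 and (D3), at time $s$,

$$r-\rho=\big[F(u,\Delta(s,s))-F(\bar u,\Delta(s,s))\big]+O\Big(\int_0^s\hat v\Big)+e,\qquad\|e\|\le cN^{-\delta}.$$

The function $F$ is increasing in $u$, with slope bounded below on compact sets. Hence $W'(v)$ times the bracket is at least $c\hat v^2$. Young's inequality now gives

$$\mathbb E\int_0^t\hat v^2\le cN^{-\delta/2}+c\int_0^t\Big(\mathbb E\int_0^s\hat v^2\Big)ds,$$

and Gronwall's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 3

We use stimuli $\mu=|w|\rho$, which satisfy $|\mu|\le N$ for large $N$ by (D1). The first three steps concern the deterministic solution $(\bar u,\Delta)$.

### 1. Preparation

Choose a compact interval $\mathcal U$, with midpoint $u_*$, on which $\phi''\ne0$. Choose $t_1<\min(1,T/2)$ so small that $|\partial_u^2F|$ is bounded below on $\mathcal U$ for all variances that can occur before time $2t_1$. Set $\rho=\phi(u_*)$ on $[0,t_1]$.

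Write $\zeta_1=\zeta(t_1)$, $D=\Delta(t_1,t_1)$ and $\phi_s=\phi(\bar u(s)+\zeta(s))$, and define $\phi_s'$ and $\phi_s''$ in the same way. Equation (D2) gives $D\ge cg^2t_1$ and $|\Delta|\le c'g^2t_1$ on $[0,t_1]^2$, with constants independent of $t_1$.

For bounded smooth functions $f$ and $\tilde f$ with bounded derivatives, define

$$\Gamma_f(s)=\int_0^se^{s'-s}\,{\rm Cov}[f(\zeta_1),\phi_{s'}]\,ds',$$

$$\mathcal B(f,\tilde f)={\rm Cov}[f(\zeta_1),\tilde f(\zeta_1)]+g^2\int_0^{t_1}e^{s-t_1}\,\mathbb E[f'(\zeta_1)\phi_s']\,\Gamma_{\tilde f}(s)\,ds .$$

Let $s_f$ be the standard deviation of $f(\zeta_1)$. Cauchy–Schwarz gives $|\Gamma_f|\le cg\,t_1^{3/2}s_f$. With $f_0=f-\mathbb Ef(\zeta_1)$, Gaussian integration by parts gives

$$D\,\mathbb E[f'(\zeta_1)\phi_s']=\mathbb E[\zeta_1f_0(\zeta_1)\phi_s']-\Delta(t_1,s)\,\mathbb E[f_0(\zeta_1)\phi_s''] .$$

Thus $|\mathbb E[f'(\zeta_1)\phi_s']|\le c\,(1+g^{-1}t_1^{-1/2})\,s_f$. The second term of $\mathcal B(f,f)$ is therefore at most $ct_1^2s_f^2$ in absolute value. We decrease $t_1$ if necessary, and then fix it, so that

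$$\mathcal B(f,f)\ge\tfrac12{\rm Var}\,f(\zeta_1). \tag{E1}$$

Next choose an integer $\ell$ such that

$$\delta(\ell-2)/80>n(2L+1), \tag{E2}$$

and fix distinct levels $b_1,\dots,b_\ell\in\mathcal U$. For $\theta\in\mathbb R^\ell$, let $f_\theta(x)=\sum_m\theta_m\phi(b_m+x)$.

The function $f_\theta$ is constant only if $\theta=0$. Indeed, $\phi'$ is positive and integrable, so its Fourier transform does not vanish near zero. Thus $f_\theta'=0$ forces $\sum_m\theta_me^{ib_mz}=0$ for all small $z$, and hence $\theta=0$.

By analyticity and finite dimension, there is an integer $q$ such that $\sum_{j=1}^q|f_\theta^{(j)}(0)|^2\ge c|\theta|^2$. This implies

$${\rm Var}\,f_\theta(\zeta_1)\ge cD^q|\theta|^2\ge c'g^{2q}|\theta|^2. \tag{E3}$$

To see this for small $D$, note that the Taylor polynomial of degree $q$ has standard deviation at least $cD^{q/2}|\theta|$, while the remainder is $O(D^{(q+1)/2}|\theta|)$ in $L^2$. For $D$ bounded away from zero, (E3) follows by compactness.

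We now set

$$\omega=N^{-\delta/40},\qquad\gamma=\frac{\delta}{320(q+1)},$$

so that $g^{2q+2}\ge\omega^{1/4}$.

### 2. Writing

Let $t_0=t_1+\omega$. Take $\theta$ with $\sum_m\theta_m=0$ and $|\theta|\le1/\ell$. Divide $[t_1,t_0]$ into $\ell$ consecutive pulses. Pulse $m$ has duration $\omega(1/\ell+\theta_m)$ and rate $\rho=F(b_m,D)$. A superscript $\theta$ denotes the resulting solution.

The solution up to time $t_1$ does not depend on $\theta$. Since $\Delta^\theta$ is Lipschitz, $\bar u^\theta=b_m+O(\omega)$ during pulse $m$. Equation (D2) therefore gives, for $s\le t_1$,

$$\Delta^\theta(t_0,s)-\Delta^0(t_0,s)=g^2\omega\,\Gamma_{f_\theta}(s)+O(\omega^2), \tag{E4}$$

and on the diagonal

$$\Delta^\theta(t_0,t_0)-\Delta^0(t_0,t_0)=g^2\omega\big[\mathbb Ef_\theta(\zeta_1)+2\Gamma_{f_\theta}(t_1)\big]+O(\omega^2).$$

Restrict $\theta$ to the subspace $\Theta$ on which both $\sum_m\theta_m$ and the last bracket vanish. Its dimension is at least $\ell-2$. With $D_0=\Delta^0(t_0,t_0)$, we then have

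$$\Delta^\theta(t_0,t_0)=D_0+O(\omega^2). \tag{E5}$$

The function that stores $\theta$ is

$$G^\theta(b)=\int_0^{t_0}e^{s-t_0}\,{\rm Cov}\big[\phi(b+\zeta^\theta(t_0)),\ \phi(\bar u^\theta(s)+\zeta^\theta(s))\big]\,ds .$$

In the difference $G^\theta-G^0$, the interval $[t_1,t_0]$ contributes $\omega\,{\rm Cov}[\phi(b+\zeta_1),f_\theta(\zeta_1)]+O(\omega^2)$.

For $s\le t_1$, we expand the integrand in the covariance matrix of $(\zeta(t_0),\zeta(s))$. By (E4) and (E5), only the off-diagonal entry changes at order $\omega$. The derivative with respect to that entry is $\mathbb E[\phi'(b+\zeta_1)\phi_s']+O(\omega)$. The two contributions add up to

$$G^\theta(b)-G^0(b)=\omega\,\mathcal B\big(\phi(b+\cdot),f_\theta\big)+O(\omega^2). \tag{E6}$$

Choose a set $\mathcal C$ of codewords in $\Theta\cap\{|\theta|\le1/\ell\}$, with mutual distances at least $\omega^{1/2}$, such that

$$|\mathcal C|\ge c\,\omega^{-(\ell-2)/2}=cN^{\delta(\ell-2)/80}. \tag{E7}$$

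For distinct $\theta,\theta'\in\mathcal C$, subtract the two instances of (E6) at $b=b_m$, multiply by $\theta_m-\theta_m'$, and sum over $m$. Equations (E1) and (E3) give

$$g^2\max_m|G^\theta(b_m)-G^{\theta'}(b_m)|\ge c\,g^{2q+2}\omega|\theta-\theta'|-c'\omega^2\ge c\,\omega^{7/4}-c'\omega^2. \tag{E8}$$

### 3. Reading

After $t_0$ the stimulus is the same for all codewords. On consecutive intervals $I_1,\dots,I_\ell$ of length $\omega^2$, set $\rho=F(b_m,D_0)$. Afterwards set $\rho=\phi(u_*)$.

On $I_m$, Eq. (E5) gives $\Delta^\theta(t,t)=D_0+O(\omega^2)$ and $\bar u^\theta=b_m+O(\omega^2)$. Differentiating (D2) along the diagonal yields

$$\frac d{dt}\Delta^\theta(t,t)=-2D_0+g^2\rho+2g^2G^\theta(b_m)+O(\omega^2).$$

Put $U^\theta(t)=e^{t-t_0}\bar u^\theta(t)$. Since $\bar u^\theta=H(\rho,\Delta^\theta(t,t))$, on $I_m$ we have

$$\frac d{dt}\big(U^\theta-U^{\theta'}\big)=2g^2\,\partial_DH(\rho,D_0)\big[G^\theta(b_m)-G^{\theta'}(b_m)\big]+O(\omega^2).$$

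The factor $|\partial_DH|$ is bounded below by the choice of $\mathcal U$ and $t_1$. By (E8), for large $N$ there is an interval $I_m$ on which this derivative has constant sign and absolute value at least $\omega^2$. For any constant $z$, we then have $|U^\theta-U^{\theta'}-z|\ge\omega^4/4$ on at least half of $I_m$.

Define the pseudometric

$${\rm dist}(U,U')^2=\inf_{z\in\mathbb R}\int_{I_1\cup\dots\cup I_\ell}\big(|U-U'-z|\wedge1\big)^2dt .$$

Distinct codewords thus satisfy ${\rm dist}(U^\theta,U^{\theta'})^2\ge\omega^{10}/32$.

### 4. Decoding and counting

From the activity after $t_0$, form

$$U(t)=\int_{t_0}^te^{s-t_0}\Big[\mu(s)\,ds+\frac wN\,dZ(s)\Big].$$

Let $A_\theta$ be the event that ${\rm dist}(U,U^\theta)^2<\omega^{10}/128$. These events are disjoint, and they depend only on the increments of $Z$ after $t_0$.

In the network, $U(t)$ differs from $e^{t-t_0}u(t)$ by a constant, for almost every $t$. Under stimulus $\theta$, Lemma 5 gives

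$$\mathbb E\,{\rm dist}(U,U^\theta)^2\le cN^{-\delta/2}=c\,\omega^{20}.$$

Hence $A_\theta$ has probability at least $1-c\,\omega^{10}$, uniformly in $\theta$.

Now consider an $(n,L)$-model, and let $Q^\theta$ be its law under stimulus $\theta$. Partition $B_{t_0}$ into at most $cN^{n(2L+1)}$ cells of diameter at most $N^{-L-1}$, and choose a point $x_j$ in each cell. The laws $Q_{t_0}(x_j)$ do not depend on $\theta$, because the stimuli agree after $t_0$. By the two defining properties of the model,

$$Q^\theta(A_\theta)\le o(1)+N^{-1}+\sum_jQ_{t_0}(x_j)(A_\theta).$$

Averaging over the codewords and using disjointness, (E2) and (E7), we get

$$\frac1{|\mathcal C|}\sum_{\theta\in\mathcal C}Q^\theta(A_\theta)\le o(1)+\frac{cN^{n(2L+1)}}{|\mathcal C|}\longrightarrow0 .$$

For some sequence of codewords, $A_\theta$ therefore has probability tending to one in the network and to zero in the model. Hence $\mathcal E\to1$.

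Each stimulus has at most $2\ell+2$ pieces. If $\mathcal U$ and $t_1$ are chosen small, all values of $\rho$ lie as close to $\phi(u_*)$ as desired. ∎

## References

[1] H. R. Wilson and J. D. Cowan, Biophys. J. **12**, 1 (1972).

[2] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[3] T. Schwalger, M. Deger, and W. Gerstner, PLoS Comput. Biol. **13**, e1005507 (2017).

[4] S. Delattre, N. Fournier, and M. Hoffmann, Ann. Appl. Probab. **26**, 216 (2016).

[5] S. Heesen and W. Stannat, *Fluctuation limits for mean-field interacting nonlinear Hawkes processes*, arXiv:1912.10854.

[6] J. Stiefel, *Mean-field limits for non-linear Hawkes processes with inhibition on a Erdős-Rényi-graph*, arXiv:2207.02655.

[7] M. Shkolnikov and L. C. Yeung, *Universal central limit theorem for non-exchangeable interacting diffusions*, arXiv:2607.07598.

[8] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

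[9] J. Kadmon and H. Sompolinsky, Phys. Rev. X **5**, 041030 (2015).

[10] S. Wieland, D. Bernardi, T. Schwalger, and B. Lindner, Phys. Rev. E **92**, 040901(R) (2015).

[11] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

[12] J. Touboul, *Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang*, arXiv:2610.38893.

[13] S. Vellmer and B. Lindner, Phys. Rev. Research **1**, 023024 (2019).

[14] N. E. Greven, J. Ranft, and T. Schwalger, *How random connectivity shapes the fluctuating dynamics of finite-size neural populations*, arXiv:2412.16111.

[15] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[16] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[17] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[18] A. Renart *et al.*, Science **327**, 587 (2010).

[19] R. W. Brockett, Automatica **12**, 167 (1976).

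[20] W. Bialek, I. Nemenman, and N. Tishby, Neural Comput. **13**, 2409 (2001).

[21] P. Brémaud, *Point Processes and Queues: Martingale Dynamics* (Springer, 1981).

[22] C. Stein, *Approximate Computation of Expectations* (Institute of Mathematical Statistics, 1986).

[23] A. D. Barbour, Probab. Theory Relat. Fields **84**, 297 (1990).
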